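# Hyperbolic wavelet pruning and minimax estimation over all symmetric classes under the $L_p$-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a function of $d$ variables in Gaussian white noise under the $L_p$-risk, $1<p<\infty$. A class of functions is called symmetric if it is stable under shrinking its hyperbolic wavelet coefficients and permuting them within a level. We construct a keep-or-kill estimator that prunes one tree per level. We prove that it is minimax over every symmetric class, up to a constant factor and an additive term of the order of the noise level. The constant may depend on $d$ and $p$, but not on the class or the noise level. To the same accuracy, the minimax risk equals an explicit deterministic modulus. When $d\ge2$ and $p>2$, pooling coefficients according to their positions is necessary for this result. We find the exact minimax rate on the critical bodies of mixed smoothness, and show that every estimator treating the coefficients of a level exchangeably misses it by a power of the logarithm.

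*Keywords:* Anisotropy; Hyperbolic wavelet basis; Information pooling; Maxiset; Minimax risk; Optimal recovery

## 1. Introduction

Tensor products of univariate wavelets, with a separate scale for each variable, form the hyperbolic wavelet bases of $L_2([0,1)^d)$. One such basis accommodates anisotropic smoothness, dominating mixed smoothness and low-order interactions at once. Its statistical use goes back to Neumann and von Sachs [15] and Neumann [14].

Autin, Claeskens and Freyermuth [2] asked whether information pooling, which decides on a coefficient by looking at related ones, remains useful in these bases (see also [3]). They computed the maxisets of hard thresholding and of a hereditary rule. They showed that the second contains the first under a restriction on the dimension or on the structure of the signal. Their loss is a weighted $\ell_p$ norm of the coefficients. It stands in for the $L_p$ norm, which is much harder to handle: for $d\ge2$ and $p\ne2$ the basis is not greedy, and the norm of a sum of wavelets depends on how their supports overlap [18,20]. This leaves two questions. What accuracy is possible under the true $L_p$-risk? Does reaching it require pooling?

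The closest earlier results are of three kinds. Donoho, Johnstone, Kerkyacharian and Picard [7,8] treat many classes and losses together by reducing estimation to optimal recovery, at the cost of a logarithmic factor. Such factors have been removed for particular scales: Besov bodies by empirical Bayes methods [10,21], mixed smoothness under quadratic loss by model selection [1], and anisotropic Nikolskii classes, outside some boundary cases, by kernel selection ([13], following [12]). Finally, Neykov [16] shows that a penalized sparse projection is nearly minimax over all symmetric norm balls in Euclidean space, where the loss is itself invariant under permutations.

We answer both questions for symmetric classes and $1<p<\infty$. In every dimension, one pruning rule is minimax on all these classes, up to a constant factor and a term of the order of the noise level (Theorems 5.1 and 5.2). No convexity or smoothness scale is assumed. For $d\ge2$ and $p>2$, no rule that ignores positions has this property, even if it is tuned to the class (Theorem 6.1).

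The estimator combines familiar ideas: penalized tree pruning [6] and quadtree coding of a subband [17]. The main work lies in the lower bound. It uses priors made of randomly translated clusters that span several levels. The clusters come from a covering lemma for dyadic rectangles. That lemma borrows from Journé [11] the idea of measuring how deeply a rectangle sits in an enlarged set, and it uses the compression method of extremal combinatorics [4].

Sections 2–4 introduce the basis, the model and the estimators. Section 5 states the main results, Section 6 measures the benefit of pooling, and Section 7 concludes. All proofs are in Appendix A.

## 2. Hyperbolic wavelet bases

### 2.1. The $d$-dimensional basis

Let $\mathbb N=\{0,1,\dots\}$. For $j\in\mathbb N^d$, put $|j|=j_1+\dots+j_d$ and $|j|_\infty=\max_u j_u$. Inequalities between vectors are coordinatewise. Let $\mathcal D_j$ be the set of dyadic rectangles in $[0,1)^d$ with side lengths $2^{-j_u}$; we say that they have *shape* $j$. We write $|R|$ for Lebesgue measure and $\#S$ for cardinality.

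Start from the Haar basis, or from a periodized compactly supported $C^1$ orthonormal wavelet basis, and take all tensor products. A product has an *orientation* $i\in\{0,1\}^d$, where $i_u=0$ means that its $u$th factor is the constant function. It also has scales $j\in\mathbb N^d$, with $j_u=0$ whenever $i_u=0$. The pair $(i,j)$ is its *level*. The functions of this level are indexed by $R\in\mathcal D_j$. Leaving the orientation implicit, we write $f=\sum_R\theta_R\psi_R$.

Besides orthonormality, we use only the Littlewood–Paley equivalence (see [5,19]). For $1<p<\infty$ the system is an unconditional basis of $L_p$, and
$$\Big\|\sum_R\theta_R\psi_R\Big\|_p\asymp\Big\|\Big(\sum_R\theta_R^2\,|R|^{-1}\mathbf 1_R\Big)^{1/2}\Big\|_p. \tag{1}$$
Throughout, $\|\cdot\|_p$ is the usual $L_p$ norm.

### 2.2. Heredity within a level

Fix a level $(i,j)$. For $R\in\mathcal D_j$ and $0\le h\le|j|_\infty$, let $R^{(h)}$ be the dyadic rectangle of shape $((j_u-h)_+)_u$ containing $R$. These rectangles form a tree, in which $R^{(h)}$ has *height* $h$. The leaves are the members of $\mathcal D_j$, the root is $[0,1)^d$, and a node has at most $2^d$ children.

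**Definition 2.1.** The *cost* of $S\subset\mathcal D_j$ is the size of the subtree that it spans:
$$H(S)=\#\{R^{(h)}:\ R\in S,\ 0\le h\le|j|_\infty\}.$$

The cost is subadditive, and $H(S)\ge\#S$. Put $\lambda(x)=\log_2(8/\min(x,1))$ and $N=2^{|j|}$. There are at most $N2^{-h}$ nodes of height $h$, so if $\#S=n\ge1$,
$$H(S)\le\sum_{h\ge0}\min(n,N2^{-h})\le n\,\lambda(n/N). \tag{2}$$

## 3. Model, minimax risk and maxisets

Let $f\in L_2\cap L_p$. We observe $dY=f\,dx+\varepsilon\,dW$, or equivalently
$$y_R=\theta_R+\varepsilon\xi_R,$$
with independent standard Gaussian variables $\xi_R$. For a nonempty class $\Theta\subset L_2\cap L_p$, set
$$\mathcal R_\varepsilon(\tilde f,\Theta)=\sup_{f\in\Theta}\big(\mathbb E\|\tilde f-f\|_p^p\big)^{1/p},\qquad \rho_\varepsilon(\Theta)=\inf_{\tilde f}\mathcal R_\varepsilon(\tilde f,\Theta).$$
The infimum runs over all estimators, which may depend on $\Theta$. The *maxiset* of $\tilde f$ at a rate $v_\varepsilon$ is the set of functions $f$ with $\mathcal R_\varepsilon(\tilde f,\{f\})=O(v_\varepsilon)$ as $\varepsilon\to0$.

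## 4. Pruning and exchangeable estimators

**Definition 4.1.** Fix $\kappa>0$. In each level, let $\hat S$ maximize
$$\sum_{R\in S}y_R^2-\kappa\varepsilon^2H(S)$$
over $S\subset\mathcal D_j$, with ties broken in a fixed way. The *hyperbolic pruning estimator* $\hat f$ is the sum, over all levels, of $\sum_{R\in\hat S}y_R\psi_R$.

A maximizer is found in time linear in the size of the level. Give each leaf the score $(y_R^2-\kappa\varepsilon^2)_+$. Give each other node the score $(s-\kappa\varepsilon^2)_+$, where $s$ is the total score of its children. Keep a leaf when every score on its path to the root is positive.

**Remark 4.1.** The hard tree rule of [2] keeps all $\prod_u(j_u+1)$ ancestors of a large coefficient. Here the inner nodes serve only to compute the penalty, so they add no noise to the estimate.

**Definition 4.2.** An estimator is *exchangeable* if permuting the observations within any one level permutes its estimated coefficients in the same way. The infimum of $\mathcal R_\varepsilon(\cdot,\Theta)$ over these estimators is denoted by $\rho^{\rm ex}_\varepsilon(\Theta)$.

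Examples are hard and soft thresholding with level-dependent thresholds, and the usual levelwise SURE, false discovery rate and empirical Bayes rules.

## 5. Minimax and maxiset performance of the pruning estimator

### 5.1. Function classes and a modulus

**Definition 5.1.** A class is *solid* if, whenever it contains $\sum\theta_R\psi_R$, it contains every $\sum\theta_R'\psi_R$ with $|\theta'_R|\le|\theta_R|$. It is *symmetric* if it is solid and stable under permutations of the coefficients within any one level.

Any class given by upper bounds on nondecreasing functions of the $\ell_\pi$ norms of the levels is symmetric. This covers Besov bodies of mixed smoothness, anisotropic Besov bodies with direction-dependent integrability, and bodies with arbitrary level weights. The weak Besov bodies of [2], in their counting form, and the classes of bounded atomic dimension are also symmetric. So are arbitrary unions and intersections of symmetric classes. Sobolev balls, and classes defined directly by differences, need not be.

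**Definition 5.2.** For $g=\sum g_R\psi_R$, and likewise for any coefficient sequence, put
$$\|g\|_H^2=\sup_{(i,j)}\ \max_{\emptyset\ne S\subset\mathcal D_j}\frac1{H(S)}\sum_{R\in S}g_R^2 .$$
The *modulus* of a solid class $\Theta$ is
$$\omega_\varepsilon(\Theta)=\sup\{\|g\|_p:\ g\in\Theta,\ \|g\|_H\le\varepsilon\}.$$

In [7] the noise is measured by its largest coefficient, which grows with the number of coefficients. In contrast, the whole infinite noise sequence has finite norm $\|\cdot\|_H$ almost surely.

### 5.2. Main results

Unless stated otherwise, constants depend only on $d$, $p$, $\kappa$ and the basis.

**Theorem 5.1** *(Risk of the pruning estimator).* *Let $d\ge1$, $1<p<\infty$ and $\kappa\ge50dp$. For every solid class $\Theta$ and every $\varepsilon>0$,*
$$\mathcal R_\varepsilon(\hat f,\Theta)\le C\big(\omega_\varepsilon(\Theta)+\varepsilon\big).$$

**Theorem 5.2** *(Lower bound).* *Let $d\ge1$ and $1<p<\infty$. For every symmetric class $\Theta$ and every $\varepsilon>0$,*
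$$\omega_\varepsilon(\Theta)\le C\rho_\varepsilon(\Theta).$$

Together they give the following statement.

**Corollary 5.1.** *Let $1<p<\infty$ and $\kappa\ge50dp$. Uniformly over symmetric classes $\Theta$ and over $\varepsilon>0$,*
$$\mathcal R_\varepsilon(\hat f,\Theta)+\varepsilon\ \asymp\ \rho_\varepsilon(\Theta)+\varepsilon\ \asymp\ \omega_\varepsilon(\Theta)+\varepsilon .$$
*In particular, at any rate $v_\varepsilon\ge\varepsilon$, the maxiset of $\hat f$ contains every symmetric class on which some estimator attains that rate uniformly.*

If $\Theta$ contains the constant function $\varepsilon$, then $\omega_\varepsilon(\Theta)\ge\varepsilon$ and the additive terms can be dropped. One value of $\kappa$ serves all $p$ in a bounded range.

## 6. The benefit of information pooling in higher dimensions

### 6.1. Separating the two logarithms

For $p>2$, term-by-term thresholding pays one logarithmic factor for its threshold and another for the overlap of rectangles of different shapes. The next bound puts these two costs in separate terms.

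**Proposition 6.1.** *Let $2<p<\infty$ and $0<\eta<p$. Put $\varepsilon_R=\varepsilon\sqrt{3+|j|}$ for $R\in\mathcal D_j$. For every symmetric class $\Theta$,*
$$\omega_\varepsilon(\Theta)^p\le C_\eta\sup_{f\in\Theta}\Big\{\Big\|\sum_R\min(|\theta_R|,\varepsilon)\psi_R\Big\|_p^p+\sum_R|R|^{1-p/2}\varepsilon_R^\eta\min(|\theta_R|,\varepsilon_R)^{p-\eta}\Big\}.$$

The first term sees the overlap, but only at the bare noise level. The second has a logarithmic threshold, but is a sequential quantity like the loss in [2].

### 6.2. The case of critical mixed smoothness

Let $\mathcal B^\alpha_\pi$ be the class of functions that satisfy, in every level,
$$\Big(\sum_{R\in\mathcal D_j}|\theta_R|^\pi\Big)^{1/\pi}\le2^{-|j|(\alpha+1/2-1/\pi)}.$$
For sufficiently regular wavelets, this is a ball of the Nikolskii space of dominating mixed smoothness $\alpha$ [19].

**Theorem 6.1** *(Pooling is necessary).* *Let $2<p<\infty$, $\alpha>0$ and $\pi=p/(2\alpha+1)$. Put*
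$$A=(d-1)(p/2-1),\qquad B=(p-\pi)/2.$$
*As $\varepsilon\to0$, with constants that also depend on $\alpha$,*
$$\rho_\varepsilon(\mathcal B^\alpha_\pi)^p\asymp\varepsilon^{p-\pi}(\log\varepsilon^{-1})^{d+\max(A,B)},\qquad
\rho^{\rm ex}_\varepsilon(\mathcal B^\alpha_\pi)^p\asymp\varepsilon^{p-\pi}(\log\varepsilon^{-1})^{d+A+B}.$$
*The first rate is attained by $\hat f$ with $\kappa\ge50dp$, and the second by hard thresholding.*

For $d=1$ the two rates agree and give the classical critical rate [8]. For $d\ge2$ they differ by the factor $(\log\varepsilon^{-1})^{\min(A,B)}$. So an optimal estimator must use positions, although the class places no constraint on them. The sequential loss cannot show this effect. It is convex and permutation invariant, so averaging an estimator over permutations does not increase its maximal sequential risk on $\mathcal B^\alpha_\pi$.

## 7. Conclusion

On symmetric classes and for $1<p<\infty$, estimation in a hyperbolic wavelet basis is governed by a deterministic modulus, and tree pruning attains it. In terms of rates, this form of pooling suffers no curse of dimensionality relative to the minimax risk. For $d\ge2$ and $p>2$, some pooling by position is indispensable. Our constants do depend on $d$, and we have not treated $p=1$ or $p=\infty$.

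## Appendix A

Put $q=p/2$. The positive constants $c$ and $C$ may change between occurrences. By scaling, we take $\varepsilon=1$ in A.1–A.7. We denote by $M$ the maximal operator over all dyadic rectangles. It is bounded on $L_s$ and on $L_s(\ell_2)$ for $1<s<\infty$, by the Fefferman–Stein inequality [9] applied in each variable.

### A.1. Proof of Theorem 5.1

*The noise.* Let $Q$ be a node of height $h-1$ in the tree of a level. For a nonempty set $S$ of leaves below $Q$, let $H_Q(S)$ count the nodes on the paths from $S$ up to $Q$. Then $H_Q(S)\ge\max(h,\#S)$. By the usual count of rooted subtrees, at most $(e2^d)^n$ sets have $H_Q(S)=n$. Since $\mathbb Ee^{\xi_R^2/4}=\sqrt2$, a union bound gives
$$\mathbb P\Big(\exists S:\ \sum_{R\in S}\xi_R^2\ge tH_Q(S)\Big)\le2\zeta^h\qquad\text{if }\ \zeta:=2^{d+2}e^{-t/4}\le\tfrac12. \tag{3}$$
Summing over the roots of all levels yields $\mathbb P(\|\xi\|_H^2>t)\le Ce^{-t/4}$.

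*Killed coefficients.* If $S$ is disjoint from $\hat S$, comparing $\hat S$ with $\hat S\cup S$ gives $\sum_Sy_R^2\le\kappa H(S)$. Hence the killed part $g$ of $f$ satisfies $\|g\|_H\le\sqrt\kappa+\|\xi\|_H$. By solidity,
$$\|g\|_p\le(\sqrt\kappa+\|\xi\|_H)\,\omega_1(\Theta),$$
so $\mathbb E\|g\|_p^p\le C\omega_1(\Theta)^p$.

*Kept coefficients.* Call a leaf *large* if $|\theta_R|>1$. Let $h(R)$ be the number of nodes $R^{(h)}$ that have no large leaf below them, where a leaf counts as lying below itself.

Suppose that $h=h(R)\ge1$ and $R\in\hat S$. Put $Q=R^{(h-1)}$, and let $S$ be the part of $\hat S$ below $Q$. Removing $S$ lowers the cost by at least $H_Q(S)$, so $\sum_Sy^2\ge\kappa H_Q(S)$. As $y^2\le2+2\xi^2$ below $Q$, the event in (3) occurs with $t=\kappa/2-1\ge24dp$. Thus $\mathbb P(R\in\hat S)\le2\cdot2^{-4dp\,h(R)}$, which is also true when $h(R)=0$.

By the Cauchy–Schwarz inequality, $\xi_R^2\mathbf 1\{R\in\hat S\}$ has $L_p(\mathbb P)$ norm at most $C2^{-2dh(R)}$. By (1) and Minkowski's inequality,
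$$\mathbb E\Big\|\sum_{R\text{ kept}}\xi_R\psi_R\Big\|_p^p\le C\int\Big(\sum_R2^{-2dh(R)}|R|^{-1}\mathbf 1_R\Big)^q. \tag{4}$$
A level without large leaves adds at most $2^{-|j|}$ to the inner sum, and these terms are summable. In any other level, $2^{-dh(R)}\le M\mathbf 1_U$ on $R$, where $U$ is the union of its large leaves.

The vector-valued maximal inequality and (1) therefore bound (4) by $C+C\|\sum_{R\text{ large}}\psi_R\|_p^p$. The last function belongs to $\Theta$ and has norm $\|\cdot\|_H$ at most $1$. This proves the theorem. Applied to the solid hull of $f$, the argument also shows that the series defining $\hat f$ converges in $L_p$ almost surely. □

### A.2. Reduction of Theorem 5.2

An *array* is a family $z=(z_R)$ of nonnegative numbers indexed by the dyadic rectangles. Put
$$G_z=\sum_Rz_R|R|^{-1}\mathbf 1_R,\qquad [z]=\Big(\int G_z^q\Big)^{1/q}.$$
Write $z'\prec z$ if, in each shape, the decreasing rearrangement of $z'$ is termwise at most that of $z$.

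Let $\rho=\rho_1(\Theta)$. By solidity and the triangle inequality, it suffices to bound $\|g\|_p$ when $g\in\Theta$ has a finite expansion, a single orientation, and $\|g\|_H\le1$. Let $z$ be the array of its squared coefficients, with zeros in the shapes that do not occur in this orientation. Then
$$\sum_{R\in S}z_R\le H(S)\qquad\text{for all }j\text{ and all }S\subset\mathcal D_j. \tag{5}$$
Every function of this orientation with squared coefficients $z'\prec z$ lies in $\Theta$. By (1), we must prove
$$[z]^q\le C\rho^p. \tag{6}$$

We will use the following consequence of the Cauchy–Schwarz inequality, valid for any event $F$:
$$\mathbb P_\theta(F)^2\le\exp(\|\theta-\theta'\|_{\ell_2}^2)\,\mathbb P_{\theta'}(F). \tag{7}$$

### A.3. Proof of Theorem 5.2 for $p\le2$

Consider a shape $j$, with $N=2^{|j|}$ and entries $z_{(1)}\ge\dots\ge z_{(N)}$. For $k\le\lceil N/2\rceil$, put $n_k=\lceil\frac14\sqrt{N/k}\rceil$. Then $\sum_kn_k\le N$. By (2) and (5), $z_{(k)}\le\lambda(k/N)\le11\log(2n_k)$.

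Choose uniformly at random disjoint blocks of sizes $n_k$ in $\mathcal D_j$. In block $k$, put one coefficient of modulus $b_k=(z_{(k)}/22)^{1/2}$, with uniform position and sign. Doing this independently for all shapes defines a prior on $\Theta$.

Let $\theta$ follow this prior, and draw $\theta'$ from the posterior given $y$ and the blocks. The pairs $(\theta,y)$ and $(\theta',y)$ have the same law, so the triangle inequality and (1) give
$$\mathbb E[(\theta-\theta')^2]^q\le C\rho^p. \tag{8}$$

The posterior factorizes over the blocks. If $b_k>0$, let $v$ run over the $2n_k$ configurations of block $k$. By (7), $\theta'$ agrees with $\theta$ on this block with probability at most
$$\frac1{2n_k}\sum_v\big(e^{b_k^2}\,\mathbb P_0(\theta'=v)\big)^{1/2}\le\Big(\frac{e^{b_k^2}}{2n_k}\Big)^{1/2}\le2^{-1/4}.$$
When they disagree, some coordinate of their difference has modulus at least $b_k$.

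Fix $x$, and let $X_j=N(\theta_R-\theta'_R)^2$, where $x\in R\in\mathcal D_j$. These variables are independent, and their laws do not depend on $x$. For $s>0$ put $\phi(u)=1-e^{-su}$. By concavity of $\phi$,
$$\mathbb E\phi(X_j)\ge\frac cN\sum_k\phi(Nb_k^2)\ge c\,u_j,\qquad\text{where }u_j=\frac1N\sum_{R\in\mathcal D_j}\phi(Nz_R).$$
Independence, and then subadditivity of $\phi$, give
$$\mathbb E\phi\Big(\sum_jX_j\Big)\ge1-e^{-c\sum_ju_j}\ge c\min\Big(1,\sum_ju_j\Big)\ge c\int\phi(G_z).$$
If $q<1$, integrate against $s^{-q-1}ds$. If $q=1$, divide by $s$ and let $s\to0$. In both cases $\mathbb E(\sum_jX_j)^q\ge c[z]^q$. Integration in $x$ and (8) prove (6). □

### A.4. Lower bounds from clusters

From now on $q>1$. This subsection does not use (5). Put
$$I=\sup\{[Z]:\ Z\prec z,\ Z\le1\}.$$

A *cluster* $\gamma$ consists of a dyadic rectangle $Q_\gamma$ and an array carried by the dyadic subrectangles of $Q_\gamma$. Its *mass* $m_\gamma$ is the sum of its entries. It *uses* $j$ if it has a nonzero entry of shape $j$.

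A finite family $\mathcal C$ of clusters is *drawn from $z$* if, for each $j$, all its nonzero entries of shape $j$ can be matched injectively with entries of $z$ of that shape that are at least as large. The rectangles $Q_\gamma$ may overlap or coincide. Put
$$V(\mathcal C)=\Big(\sum_{\gamma\in\mathcal C}|Q_\gamma|^{1-q}m_\gamma^q\Big)^{1/q}.$$

**Lemma A.1.** *We have $I^q\le C\rho^p$. Moreover, let $K\ge1$, and let $\mathcal C$ be drawn from $z$ with $\sum_\gamma|Q_\gamma|\le K$.*

*(a) If all entries of $\mathcal C$ are at most $1$, then $V(\mathcal C)\le C_KI$.*

*(b) If $\sum_{\gamma\text{ uses }j}|Q_\gamma|e^{m_\gamma/K}\le K$ for every $j$, then $V(\mathcal C)^q\le C_K\rho^p$.*

**Proof.** Let $Z\prec z$ with $Z\le1$, and give independent random signs to $\sqrt{Z_R}$. By (7), every estimator has Bayes squared error at least $cZ_R$ at $R$. The functional $[\cdot]^q$ is convex and monotone, so Jensen's inequality and (1) prove the first assertion.

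Now treat the clusters independently. With probability $1/2$, the cluster $\gamma$ is absent. Otherwise it is translated onto a uniformly chosen rectangle $X$ of the same shape as $Q_\gamma$. Let $Z$ be the entrywise maximum of the placed arrays. Then $Z\prec z$.

For each possible $X$, let $O_{\gamma,X}$ be the set of rectangles where the translate of $\gamma$ to $X$ is nonzero and all other placed clusters vanish. Let $m_{\gamma,X}$ be the mass of the translate on this set. Both depend only on the other clusters. Another cluster $\gamma'$ hits a given rectangle with probability at most $|Q_{\gamma'}|/2$, and $\prod(1-|Q_{\gamma'}|/2)\ge e^{-K}$. Therefore
$$\mathbb Em_{\gamma,X}^q\ge e^{-Kq}m_\gamma^q. \tag{9}$$

For an array $v$, Jensen's inequality on $X$ gives
$$\ell_{\gamma,X}(v):=|Q_\gamma|^{1-q}\Big(\sum_{R\in O_{\gamma,X}}v_R\Big)^q\le\int G_v^{q-1}\sum_{R\in O_{\gamma,X}}v_R|R|^{-1}\mathbf 1_R .$$
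Hence, for any nonnegative weights $b_{\gamma,X}$,
$$\sum_{\gamma,X}b_{\gamma,X}\,\ell_{\gamma,X}(v)\le[v]^q\,\sup_R\sum_{(\gamma,X):\,R\in O_{\gamma,X}}b_{\gamma,X}. \tag{10}$$

For (a), take $v=Z$ and $b_{\gamma,X}=\mathbf 1\{\gamma\text{ is at }X\}$. The supremum in (10) is at most $1$, and $[Z]\le I$. Taking expectations and using (9) proves (a).

For (b), use the prior $\theta=\sqrt{Z/K}$. Let $v=(\tilde\theta-\theta)^2$ for an arbitrary estimator $\tilde\theta$. Fix $\gamma$ and $X$, and condition on the other clusters. Write $\mathbb P_0$ and $\mathbb P_X$ for the laws of the data when $\gamma$ is absent and when it is at $X$. The two parameters are at squared distance at most $m_\gamma/K$. On $O_{\gamma,X}$, the first vanishes and the second has squared norm $m_{\gamma,X}/K$.

Let $F$ be the event $\sum_{O_{\gamma,X}}\tilde\theta_R^2\ge m_{\gamma,X}/(4K)$. Then $\sum_{O_{\gamma,X}}v_R\ge m_{\gamma,X}/(4K)$ holds on $F$ under $\mathbb P_0$, and off $F$ under $\mathbb P_X$. By (7),
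$$\mathbb P_X(F^c)+e^{m_\gamma/K}\mathbb P_0(F)\ge1-\mathbb P_X(F)+\mathbb P_X(F)^2\ge\tfrac34 .$$
Choose
$$b_{\gamma,X}=\mathbf 1\{\gamma\text{ is at }X\}+|Q_\gamma|e^{m_\gamma/K}\mathbf 1\{\gamma\text{ is absent}\}.$$
The two events have probabilities $|Q_\gamma|/2$ and $1/2$. So the conditional expectation of $b_{\gamma,X}\ell_{\gamma,X}(v)$ is at least $c_K|Q_\gamma|^{2-q}m_{\gamma,X}^q$. Sum over the $1/|Q_\gamma|$ positions and over $\gamma$, and use (9). The supremum in (10) is at most $1+K$, so $V(\mathcal C)^q\le C_K\mathbb E[v]^q$. By (1), this proves (b). □

### A.5. A covering lemma

Put $\delta=1/(2d)$ and $t_0=16d+12$. Call $S\subset\mathcal D_j$ *$t$-sparse* if $t\,\#S'\le H(S')$ for every $S'\subset S$. The lemma replaces a set $\Omega$ by a stock of rectangles, of total measure $\mu_l$ in shape $l$, that serves all shapes $j$ at once.

**Lemma A.2.** *Let $\Omega$ be a finite union of dyadic rectangles. There are numbers $\mu_l\in2^{-|l|}\mathbb N$, $l\in\mathbb N^d$, with $\sum_l\mu_l\le C|\Omega|$ and the following property. Let $t\ge t_0$, and let $S\subset\mathcal D_j$ be a nonempty $t$-sparse set of rectangles contained in $\Omega$. Then $\sigma=2^{-|j|}\#S$ satisfies at least one of*
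$$\sigma\le2^{-t/4}\sum_{l\le j}\mu_l, \tag{I}$$
$$\sigma\le\sum\big\{\mu_l:\ l\le j,\ \mu_l>0,\ t\,2^{\delta|j-l|}\le11\lambda(\mu_l)\big\}. \tag{II}$$

**Proof.** Write $n=\#S$, $N=2^{|j|}$ and $\Lambda=4\lambda(\sigma)/t$. By (2), $t\le\lambda(\sigma)$, so $\Lambda\ge4$. The sequences $\mu^0,\mu^1,\mu^2,\mu$ built below depend only on $\Omega$.

*Step 1: removing crowded rows.* An *$h$-row* in direction $u$ is a rectangle of shape $j-he_u$, where $e_u$ is the $u$th unit vector and $0\le h\le j_u$. Call it *crowded* if it contains more than $2^h\beta_h$ members of $S$, where
$$\beta_h=2^{-t/2}+\Lambda2^{-h}.$$

Fix $u$. The maximal crowded rows in this direction are disjoint. Suppose that there are $\nu$ of them, containing $s$ members of $S$ in all. Then $\nu\le s/\Lambda$.

Consider one such $h$-row, with $k$ members. Since $k>2^{h-t/2}$, their ancestors of height at most $h$ number at most $\sum_{i\le h}\min(k,2^{h-i})\le k(t/2+3)$. At each greater height they have a single ancestor. Over all the rows, these higher ancestors number at most
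$$\sum_i\min(\nu,N2^{-i})\le\nu\lambda(\sigma)+2n\le st/4+2n.$$
Sparsity now gives $ts\le s(3t/4+3)+2n$, and so $s\le n/(2d)$.

Remove these members for every $u$. Let $\chi$ be the indicator of the union of the remaining rectangles, and put $\sigma'=\int\chi\ge\sigma/2$. Let $E_l$ denote averaging over the rectangles of shape $l$, with $E_l=0$ if $l$ has a negative coordinate. Then
$$E_{j-he_u}\chi\le\beta_h\qquad\text{for all }u\text{ and all }h\ge0. \tag{11}$$

*Step 2: orthogonality.* Let $\Delta_l$ be the product martingale differences. They are mutually orthogonal projections, and $E_j=\sum_{l\le j}\Delta_l$. Put $\mu^0_l=\|\Delta_l\mathbf 1_\Omega\|_2^2$, so that $\sum_l\mu^0_l=|\Omega|$.

Let $\Omega^*=\{M\mathbf 1_\Omega>2^{-d-1}\}$. This is a finite union of dyadic cubes, and $|\Omega^*|\le C|\Omega|$. Let $r^*\ge\sigma$ be the total measure of the members of $\mathcal D_j$ contained in $\Omega^*$.

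Below, $a$ runs over $0\le a\le j$. For every $h\ge0$,
$$\sum_{|a|_\infty<h}\Delta_{j-a}=\sum_{U\subset\{1,\dots,d\}}(-1)^{\#U}E_{j-he_U},\qquad e_U=\sum_{u\in U}e_u.$$
Since $\sigma'=\langle\chi,E_j\mathbf 1_\Omega\rangle$, it follows that
$$\sigma'\le\sum_{|a|_\infty<h}\langle\Delta_{j-a}\chi,\Delta_{j-a}\mathbf 1_\Omega\rangle+\sum_{U\ne\emptyset}\langle\chi,E_{j-he_U}\mathbf 1_\Omega\rangle. \tag{12}$$
For $u\in U$, the set where $E_{j-he_U}\mathbf 1_\Omega>2^{-d-1}$ is a union of $h$-rows in direction $u$, and it lies in $\Omega^*$. By (11), the second sum in (12) is at most $\sigma'/2+2^d\beta_hr^*$.

For the first sum, put $\vartheta_a=\min(1,\beta_{|a|_\infty})^{1/2}$. By (11), for every $k\ge0$,
$$\sum_{|a|_\infty\ge k}\|\Delta_{j-a}\chi\|_2^2\le\sum_u\|E_{j-ke_u}\chi\|_2^2\le d\min(1,\beta_k)\,\sigma'.$$
Grouping the terms with $2^{-i-1}<\vartheta_a\le2^{-i}$ gives $\sum_a\vartheta_a^{-1}\|\Delta_{j-a}\chi\|_2^2\le4d\sigma'$. By the Cauchy–Schwarz inequality, the first sum in (12) is at most $\sigma'/4+4d\sum_{|a|_\infty<h}\vartheta_a\mu^0_{j-a}$. Thus
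$$\sigma\le32d\sum_{|a|_\infty<h}\vartheta_a\mu^0_{j-a}+2^{d+3}\beta_hr^*. \tag{13}$$

Round $\mu^0_l$ down to a multiple $\mu^1_l$ of $2^{-|l|}$. This lowers the right side of (13) by at most $32d(2^h-1)^d/N$. Take the largest $h\ge0$ for which this amount is at most $\sigma/2$. Then $2^{-h}\le Cn^{-1/d}$.

Put $\varphi_a=\min(1,\Lambda2^{-\delta|a|})$, so that $\vartheta_a\le2^{-t/4}+\varphi_a$. We obtain
$$\sigma\le C2^{-t/4}\Big(r^*+\sum_a\mu^1_{j-a}\Big)+C\sum_a\varphi_a\mu^1_{j-a}+C\min(1,\Lambda n^{-1/d})\min(r^*,n\sigma). \tag{14}$$
To be precise, (13) gives this with last term $C\Lambda n^{-1/d}r^*$. If $\Lambda n^{-1/d}>1$ or $r^*>n\sigma$, the product of the two minima is at least $\sigma$, so (14) holds in those cases too.

*Step 3: compression.* For $u=1,\dots,d$ in turn, replace each section of $\Omega^*$ in direction $u$ by the initial interval of the same length. This preserves measure, and preserves monotonicity in the directions already treated. It does not decrease the number of contained rectangles of any shape. Indeed, if $k$ such rectangles differ only in their $u$th side, every line in direction $u$ through them has a section of length at least $k$ times that side.

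The final set $D$ is therefore decreasing in every variable, has measure $|\Omega^*|$, and contains at least $Nr^*$ members of $\mathcal D_j$. Put $\mu^2_l=2^{-|l|}$ if $\prod_u[0,2^{-l_u})\subset D$, and $\mu^2_l=0$ otherwise. The cells $\prod_u[2^{-l_u-1},2^{-l_u})$ are disjoint, so $\sum_l\mu^2_l\le2^d|\Omega^*|$. We claim that
$$\sum_{a:\ 2^{|a|}\le k}\mu^2_{j-a}\ge k/N\qquad\text{for every integer }1\le k\le Nr^*. \tag{15}$$

Index the members of $\mathcal D_j$ by their positions $(k_1,\dots,k_d)$, counted from $1$. Those contained in $D$ form a downward closed set. Choose a downward closed subset of size $k$. Each of its positions satisfies $\prod_uk_u\le k$. With $a_u=\lfloor\log_2k_u\rfloor$, we have $2^{|a|}\le k$ and $\mu^2_{j-a}=2^{|a|}/N$. Each $a$ arises from at most $2^{|a|}$ positions, which proves (15).

Apply (15) with $k=Nr^*$ and with $k=\min(Nr^*,n^2)$. In the second case, every $a$ involved has $\varphi_a\ge\min(1,\Lambda n^{-1/d})$. With $\mu'=\mu^1+\mu^2$, inequality (14) becomes
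$$\sigma\le C_02^{-t/4}\sum_a\mu'_{j-a}+C_0\sum_a\varphi_a\mu'_{j-a}, \tag{16}$$
where $C_0$ is an integer depending only on $d$.

*Step 4: subdivision.* Define
$$\mu_l=2C_0\sum_{0\le b\le l}2^{-|b|}\big\lceil2^{(1-\delta)|b|}\big\rceil\,\mu'_{l-b}.$$
Then $\mu_l\in2^{-|l|}\mathbb N$, $\mu_l\ge2C_0\mu'_l$, and $\sum_l\mu_l\le C|\Omega|$.

Let $a_0=\lceil\delta^{-1}\log_2\Lambda\rceil$. If $|a|>a_0$, choose $a'\le a$ with $|a'|=a_0$. The term $b=a-a'$ in $\mu_{j-a'}$ is at least $2C_0\varphi_a\mu'_{j-a}$. Hence
$$\sum_{|a|\le a_0}\mu_{j-a}\ge2C_0\sum_a\varphi_a\mu'_{j-a}.$$

Suppose that (I) fails. Then (16) gives $\sigma\le\sum_{|a|\le a_0}\mu_{j-a}$. Also $\mu_{j-a}<2^{t/4}\sigma\le8\cdot2^{-3\lambda(\sigma)/4}$, so $\lambda(\mu_{j-a})\ge\frac34\lambda(\sigma)$ whenever $\mu_{j-a}>0$. For these terms,
$$t\,2^{\delta|a|}\le2t\Lambda=8\lambda(\sigma)\le11\lambda(\mu_{j-a}).$$
This proves (II). □

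### A.6. Proof of Theorem 5.2 for $p>2$

*Step 1: duality.* We may assume $z\ne0$. Let $q'$ be conjugate to $q$, and put $w=1+(G_z/[z])^{q-1}$. Let $w_R$ be the mean of $w$ on $R$. Then $\|w\|_{q'}\le2$ and
$$[z]\le\sum_Rz_Rw_R. \tag{17}$$
The entries $z_R<t_0$ contribute at most $2t_0I$ to this sum.

For $\tau\in\{1,2,4,\dots\}$, let $\Omega_\tau=\{Mw\ge\tau\}$. These sets are finite unions of dyadic cubes, and $\sum_\tau\tau^{q'}|\Omega_\tau|\le C$. Let $\mu^\tau$ be given by Lemma A.2 for $\Omega_\tau$.

For each $l$ and $\tau$, take $\nu^\tau_l=2^{|l|}\mu_l^\tau$ copies of a rectangle of shape $l$. Call them *boxes* of *weight* $\tau$. For $j\ge l$, such a box has $2^{|j-l|}$ *slots* of shape $j$, namely its subrectangles of that shape. Placing entries of $z$ in distinct slots of their own shape turns the nonempty boxes into a family $\mathcal C$ drawn from $z$.

Consider any stock of boxes with weights $\tau_\gamma\ge1$ and $\sum\tau_\gamma^{q'}|Q_\gamma|\le C$, such as this one. By Hölder's inequality,
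$$\sum_\gamma|Q_\gamma|\le C,\qquad\sum_\gamma\tau_\gamma m_\gamma\le CV(\mathcal C). \tag{18}$$

For each pair $(j,\tau)$, list as $t_1\ge t_2\ge\cdots$ the entries $z_R\ge t_0$ with $R\in\mathcal D_j$ and $\tau\le w_R<2\tau$. The first $k$ rectangles lie in $\Omega_\tau$, and by (5) they form a $t_k$-sparse set. Say that the $k$th entry has *type I* if (I) holds for this set. Otherwise (II) holds, and the entry has *type II*.

*Step 2: entries of type I.* Suppose that $(j,\tau)$ has $n\ge1$ such entries. Let $T=2^{|j|}\sum_{l\le j}\mu_l^\tau$ be the number of slots of shape $j$ and weight $\tau$. By (I), the $i$th largest of these entries is at most $4\log_2(T/i)$. So $n\le T$, and their sum is at most $Cn(1+s)$, where $s\in\mathbb N$ is defined by
$$16^{ds}\le T/n<16^{d(s+1)}.$$

Build a second stock. For every $\tau$, $l$ and $s\ge0$, take $\lfloor2^{-s}\nu_l^\tau\rfloor$ boxes of shape $l$ and, for each $u$, $\nu_l^\tau$ boxes of shape $l+se_u$. Give them weight $\tau(1+s)$. For fixed $(\tau,s)$ their total measure is at most $C2^{-s}|\Omega_\tau|$, so (18) applies to this stock.

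For the value of $s$ attached to $(j,\tau)$, the boxes indexed by $(\tau,s)$ have at least $n$ slots of shape $j$. This is clear if $s=0$. Suppose $s\ge1$. A shape $l\le j$ with $\nu_l^\tau\ge2^s$ or $|j-l|_\infty\ge s$ supplies at least $2^{-s-1}$ times as many slots as it did before. The other shapes accounted for at most $2^s2^{ds}\le T/2$ slots. So there are at least $2^{-s-2}T\ge n$ new slots.

Put the value $1$ in $n$ of them, and do this for all $(j,\tau)$. The resulting family is drawn from $z$. By (18) and Lemma A.1(a), the entries of type I contribute at most $CI$ to (17).

*Step 3: entries of type II.* Return to the first stock. If $t_k$ has type II, at least $k$ slots of shape $j$ and weight $\tau$ lie in boxes whose shape $l$ satisfies $t_k2^{\delta|j-l|}\le11\lambda(\mu_l^\tau)$. Proceeding in order of $k$, we can place each entry of type II in a free slot of this kind. For the resulting family $\mathcal C$, (17) and (18) give
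$$[z]\le C\big(I+V(\mathcal C)\big). \tag{19}$$

For a cluster $\gamma$ in a box of shape $l$ and weight $\tau$, put $\lambda_\gamma=\lambda(\mu_l^\tau)\le3+|l|$. Say that an entry of shape $j$ has *offset* $a=j-l$. Every nonzero entry $t$ at offset $a$ satisfies
$$1\le t\le11\lambda_\gamma2^{-\delta|a|}. \tag{20}$$
We have $\mu_l^\tau\le C\tau^{-q'}$, and $x\lambda(x)2^{\lambda(x)/4}\le Cx^{1/2}$ for bounded $x>0$. So (20) gives, for every $j$,
$$\sum_{\gamma\text{ uses }j}|Q_\gamma|2^{\lambda_\gamma/4}\le C\sum_\tau\sum_{l\le j}(\mu_l^\tau)^{1/2}2^{-\delta|j-l|}\le C. \tag{21}$$

*Step 4: splitting heavy clusters.* To apply Lemma A.1(b), we need masses of order at most $\lambda_\gamma$. Consider a cluster with rectangle $Q$ of shape $l$ and mass $m$, and put $k=\lfloor\log_2(m/\lambda_\gamma)\rfloor$. Leave it unchanged if $k$ is below a large constant depending on $d$.

Otherwise, by (20), the offsets with $|a|\le(1+\delta)k$ carry mass at most
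$$11\lambda_\gamma(2k+1)^d2^{(1-\delta^2)k}\le m/2 .$$
For each other offset $a$, cap its coordinates at $2k$ and round them down to multiples of $\lfloor\delta k/d\rfloor$. The result $a'$ satisfies $a'\le a$ and $|a'|\ge k$, and it takes at most $C$ values. Hence there is $b\in\mathbb N^d$ with $|b|=k$ such that the offsets $a\ge b$ carry mass at least $cm$. Discard all other offsets.

Split $Q$ into $2^k$ rectangles of shape $l+b$. For each remaining offset $a$, deal its entries cyclically to these rectangles in decreasing order. Each rectangle receives at most $2^{|a|-k}$ entries, so they fit. Their sum is at most $2^{-k}$ times the mass at offset $a$, plus the largest entry at that offset. By (20), each new cluster has mass
$$m_i\le2^{-k}m+11\lambda_\gamma\sum_a2^{-\delta|a|}\le C\lambda_\gamma .$$
By convexity,
$$\sum_i(2^{-k}|Q|)^{1-q}m_i^q\ge|Q|^{1-q}\Big(\sum_im_i\Big)^q\ge c|Q|^{1-q}m^q .$$

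The new family $\mathcal C'$ is drawn from $z$, and $V(\mathcal C')\ge cV(\mathcal C)$. The pieces of a cluster have total measure at most $|Q|$ and use no new shape $j$. By (18) and (21), $\mathcal C'$ satisfies the hypotheses of Lemma A.1(b) for a large constant $K$. Thus $V(\mathcal C)^q\le C\rho^p$. Since also $I^q\le C\rho^p$, inequality (19) proves (6). □

### A.7. Proof of Proposition 6.1

We use (19). By (1), $I^q$ is at most a constant times the supremum of the first term in the proposition. Let $\gamma\in\mathcal C$ have mass $m_a$ at offset $a$. Two applications of Hölder's inequality, followed by (20), give
$$|Q_\gamma|^{1-q}m_\gamma^q\le C_\eta|Q_\gamma|^{1-q}\sum_a2^{\delta\eta|a|/2}m_a^q\le C_\eta\sum_R|R|^{1-q}z_R^q\,(\lambda_\gamma/z_R)^{\eta/2}.$$
The last sum runs over the entries placed in $\gamma$. For an entry of shape $j$, we have $\lambda_\gamma\le3+|j|$, and $z_R\le3+|j|$ by (5). Summing over $\gamma$ bounds $V(\mathcal C)^q$ by a constant times the second term, evaluated at $g$. □

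### A.8. Proof of Theorem 6.1

We restore $\varepsilon$ and put $L=\log\varepsilon^{-1}$. The constraint defining $\mathcal B^\alpha_\pi$ reads
$$2^{|j|(q-1)}\sum_{R\in\mathcal D_j}|\theta_R|^\pi\le1. \tag{22}$$

*Upper bounds.* By (1) and (22), the part of $f$ in one level has $L_p$ norm at most $C2^{-|j|(q-1)(1/\pi-1/p)}$. For large $C_1$, the levels with $|j|>C_1L$ therefore contribute $O(\varepsilon)$, and we discard them. We claim that on the remaining levels, for every $u>0$,
$$\Big\|\sum_R\min(|\theta_R|,u)\psi_R\Big\|_p^p\le Cu^{p-\pi}L^{d+A}. \tag{23}$$

Split these levels into $O(L^{d-1})$ lines, along each of which only $j_1$ varies. On one line, put
$$G_j=\sum_{R\in\mathcal D_j}\min(|\theta_R|,u)^2|R|^{-1}\mathbf 1_R,\qquad\Phi=\sum_j2^{|j|B}G_j^{\pi/2}.$$
By (22), $\int\Phi\le CL$. Pointwise, $G_j\le\min\big(u^22^{|j|},(2^{-|j|B}\Phi)^{2/\pi}\big)$. Summing the two geometric series gives $(\sum_jG_j)^q\le Cu^{p-\pi}\Phi$. The triangle inequality in $L_q$ over the lines proves (23), because $1+(d-1)q=d+A$.

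Apply Proposition 6.1 to the truncated class with $\eta=p-\pi$. By (23) and (22), its two terms are at most $C\varepsilon^{p-\pi}L^{d+A}$ and $C\varepsilon^{p-\pi}L^{d+B}$. Theorem 5.1 then gives the upper bound for $\hat f$.

Next apply hard thresholding on these levels at $u=C_2\varepsilon\sqrt L$. When all $|\varepsilon\xi_R|\le u/2$, each error is at most $2\min(|\theta_R|,u)$, and (23) gives the bound $C\varepsilon^{p-\pi}L^{d+A+B}$. Each error is always at most $u+\varepsilon|\xi_R|$, and the number of coefficients is polynomial in $1/\varepsilon$. For large $C_2$, the complementary event is therefore negligible.

*Test functions.* Let $\varepsilon\le u\le\varepsilon\sqrt L$. Let $\sigma_n$ be the largest integer power of two not exceeding $u^{-\pi}2^{-nq}$. Keep the integers $n$ with $2^{-n/2}\le\sigma_n\le2^{-n/4}$. Their number, and each of them, is of order $L$.

Since $q>1$, the rectangles $Q_n=[\sigma_n,2\sigma_n)\times[0,1)^{d-1}$ are disjoint. For each $n$, there are of order $L^{d-1}$ shapes with $|j|=n$ and $2^{-j_1}\le\sigma_n$. Let $f_u$ have orientation $(1,\dots,1)$, with coefficient $u$ at every $R\subset Q_n$ of these shapes and $0$ elsewhere. It satisfies (22). By (1),
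$$\|f_u\|_p^p\asymp\sum_n\sigma_n(u^22^nL^{d-1})^q\asymp u^{p-\pi}L^{d+A}. \tag{24}$$

*Minimax lower bound.* For $u=\varepsilon$ we have $\|f_u\|_H\le\varepsilon$. Theorem 5.2 and (24) give the lower bound $c\varepsilon^{p-\pi}L^{d+A}$.

Now take $u=c_1\varepsilon\sqrt L$, with $c_1$ so small that $e^{u^2/\varepsilon^2}\le\sigma_n^{-1/2}$ for all the chosen $n$. Make each nonzero coefficient of $f_u/\varepsilon$ a cluster on its own rectangle, of mass $u^2/\varepsilon^2$. For small $\varepsilon$, Lemma A.1(b) applies with $K=1$. It gives the lower bound
$$c\sum_nL^{d-1}\sigma_n2^{nq}u^p\asymp\varepsilon^{p-\pi}L^{d+B}.$$

*Exchangeable lower bound.* Keep this last value of $u$, and let $\tilde f$ be exchangeable. Suppose first that $\mathbb P_{f_u}(|\tilde\theta_R|\ge u/2)\le1/2$ for every nonzero coefficient of $f_u$. Each such coefficient then has mean squared error at least $u^2/8$. By Jensen's inequality, (1) and (24),
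$$\mathbb E\|\tilde f-f_u\|_p^p\ge c\,\varepsilon^{p-\pi}L^{d+A+B}.$$

Otherwise this probability exceeds $1/2$ for some $R$, in a level with $|j|=n$. Let $f'=f_u-u\psi_R$, which also lies in the class. By (7), $\mathbb P_{f'}(|\tilde\theta_R|\ge u/2)\ge\sigma_n^{1/2}/4$. By exchangeability, the same bound holds at every position of this level where $f'$ has a zero coefficient. These make up at least half of the level, so by (1),
$$\mathbb E\|\tilde f-f'\|_p^p\ge c\,2^{nq}u^p\sigma_n^{1/2}\asymp u^{p-\pi}\sigma_n^{-1/2}.$$
Since $\sigma_n^{-1/2}\ge\varepsilon^{-c}$, this exceeds the required bound for small $\varepsilon$. □
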